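# ON GLOBALLY MINIMIZING A QUADRATIC OVER THE UNIT SPHERE AT A NEAR-OPTIMAL RATE BY STEP SIZE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a constant step size, projected gradient descent for a quadratic over the sphere can be slow, and it can stop at a non-global minimum. We show that step size selection removes both defects, once the data are shifted and scaled using a known norm bound. Our step sizes combine a predetermined sequence with the current estimate of the Lagrange multiplier. For every instance, the better of two runs from a random point is $\epsilon$-optimal after $\tilde O(\epsilon^{-1/2})$ iterations, with high probability. This exponent is optimal among methods that stay in the span of past iterates and gradients. Outside the so-called hard case, a single run with a randomized, tuning-free rule finds the global minimizer from every initial point, including the non-global minimum. After a burn-in, its error at prescribed checkpoints $T$ is at most $\exp(-cT/(\sqrt\kappa\log T))$, where $1/\kappa$ is the smallest eigenvalue of the Riemannian Hessian at the solution. No momentum, subspace or eigenvector computation is used.

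***Index Terms*—** unit-norm constraint, trust-region subproblem, step size schedules, acceleration, global convergence

## 1. INTRODUCTION

We consider the problem

$$\min_{x\in\mathbb R^n}\ q(x)=\tfrac12x^\top Ax-b^\top x\qquad\text{subject to }\|x\|=1,\tag{1}$$

where $n\ge2$ and $A$ is symmetric. It contains the extreme eigenvalue problem and, after adding a slack coordinate, the trust-region subproblem. It may have saddle points and a local minimum that is not global.

Vu, Raich and Fu [1] found the exact local rate of projected gradient descent (PGD) on (1). They proposed two uses of the step size: to speed up convergence, and to steer the iterates away from the non-global minimum. Their best constant step still gives linear dependence on the condition number. Their conjecture on global convergence assumes a step size at which only the global minimum is stable, and such a step need not exist (Example 1).

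The fastest known large-scale solvers need $\tilde O(\epsilon^{-1/2})$ matrix-vector products, where $\tilde O$ hides logarithmic factors. They use Krylov subspaces [2] or eigenvector computations [3, 4]. Simple gradient methods are known to reach the global solution after a suitable initialization or lifting [2, 5, 6, 7]. Local rates with instance-dependent constants are given in [8].

Acceleration by step sizes goes back to Young's Chebyshev steps for unconstrained convex quadratics [9]. Stable orderings of these steps were found in [10] and analyzed under additive noise in [11]. For general smooth convex functions, predetermined steps give the weaker complexity $\epsilon^{-0.786\ldots}$ [12], also with projections [13], and this exponent is sharp [14]. Modified Chebyshev steps have recently been applied to functions with Lipschitz Hessian [15, 16]. They find stationary points in the non-convex case, and the adaptive rule of [16] needs $\tilde O(\epsilon^{-3/4})$ iterations in the convex case.

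In this paper, we show that step sizes achieve both goals of [1] at once.

* For every instance, two runs of PGD from a random point attain the Krylov complexity $\tilde O(\epsilon^{-1/2})$ for the global minimum, with high probability (Corollary 1).
* Outside the hard case, one run suffices from every initial point. At checkpoints after a burn-in, its rate depends on the square root of the local condition number, which the rule does not know (Theorem 2).

Both results assume exact arithmetic and a known bound on $\|A\|+\|b\|$, which is used to shift and scale the data. The logarithmic factors are large, so these are complexity results and not tuning advice.

The proof has three ingredients. Raising the Chebyshev steps to a power slightly below one makes them tolerate relative errors of inverse polylogarithmic size. A resolvent-based change of coordinates turns the curvature of the sphere into such an error. Finally, one linear functional of the iterate forces progress toward the global minimum, and its sign can be controlled by one or two steps.

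## 2. SOLUTION PROPERTIES

If $L\ge\|A\|+\|b\|$, replacing $(A,b)$ by $(I+A/(2L),\,b/(2L))$ preserves the minimizers and divides objective gaps by $2L$. We therefore assume throughout that

$$\|A-I\|+\|b\|\le\tfrac12 .\tag{2}$$

For a unit vector $x$, define the multiplier estimate and the Riemannian gradient by

$$\gamma(x)=x^\top(Ax-b)\in[\tfrac12,\tfrac32],\qquad g(x)=Ax-b-\gamma(x)x .$$

Let $x_\star$ be a global minimizer, $\gamma_\star=\gamma(x_\star)$ and $H=A-\gamma_\star I$. The classical optimality conditions [1, Lemmas 1 and 2] state that $Hx_\star=b$ and $H\succeq0$. By (2), $H\preceq I$. Write

$$e=x-x_\star,\quad d=\|e\|,\quad \mu=\gamma(x)-\gamma_\star,\quad \Delta=q(x)-q(x_\star).$$

Then $\|g\|\le\frac12$, $|\mu|\le1$ and $\Delta\le1$. Direct expansion gives

$$He=g+\mu x,\qquad 2\Delta=e^\top He=e^\top g+\tfrac12\mu d^2.\tag{3}$$

We fix a unit vector $\nu$ and a number $\theta\ge0$ with $H\nu=\theta x_\star$, as follows.

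* In the *easy case* $H\succ0$, let $\theta=1/\|H^{-1}x_\star\|$ and $\nu=\theta H^{-1}x_\star$. Then $\lambda_{\min}(H)\le\theta\le\nu^\top x_\star$.
* In the *hard case*, where $H$ is singular, let $\nu$ be a unit null vector and $\theta=0$. Reflection across $\nu^\perp$ preserves $q$, so we choose $x_\star$ with $\nu^\top x_\star\ge0$.

In both cases, (3) and $Hx_\star=b$ yield

$$\nu^\top g=-\mu\,\nu^\top x-\tfrac12\theta d^2,\qquad \nu^\top b=\theta.\tag{4}$$

As in [1], let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be the eigenvalues of $A$ compressed to the tangent space at a stationary point. Taking them at $x_\star$, set

$$\kappa=\frac1{\lambda_{n-1}-\gamma_\star},\qquad\bar\kappa=\frac1{\lambda_{\min}(A)-\gamma_\star}.$$

We have $1\le\kappa\le\bar\kappa\le\infty$, and $\kappa$ can be finite in the hard case.

**Example 1.** Before normalization, let $A=\mathrm{diag}(0,125)$ and $b=(12,84)$. The global minimum $(\frac45,\frac35)$ has $\gamma=-15$ and $\lambda_1=80$. The strict local minimum $(-\frac35,\frac45)$ has $\gamma=20$ and $\lambda_1=45$. The stability condition $\alpha(\lambda_1+\gamma)<2$ of [1] is identical at the two points, and stays so under shifting and scaling. Hence no constant step satisfies the hypothesis of [1, Remark 1].

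## 3. THE PROJECTED GRADIENT ALGORITHM

A PGD step is $f_\alpha(x)=\mathcal P\big(x-\alpha(Ax-b)\big)$, where $\mathcal P(z)=z/\|z\|$ and $\mathcal P(0)$ is any fixed unit vector. For $\eta>0$, an *$\eta$-step* is the PGD step with $\alpha=1/(\gamma(x)+1/\eta)\in(0,2)$. It maps $x$ to

$$x^+=(x-\eta g)/\rho,\qquad\rho=\sqrt{1+\eta^2\|g\|^2}.$$

It satisfies $\|x^+-x\|\le\eta\|g\|$ and, by (4),

$$\rho\,\nu^\top x^+\ge(1+\eta\mu)\,\nu^\top x.\tag{5}$$

Define angles and Chebyshev steps, in an ordering of the type introduced in [10], by

$$\varphi_1=\frac\pi2,\quad\varphi_{2t}=\frac{\varphi_t}2,\quad\varphi_{2t+1}=\frac{\pi-\varphi_t}2,\qquad\bar\eta_t=\frac1{\sin^2\varphi_t}.$$

**Definition 1.** A *block of order $k\ge1$* is the sequence of $\eta$-steps with

$$\eta_t=\bar\eta_t^{\,k/(k+1)},\qquad t=1,\dots,2^k-1 .$$

Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. Constants with subscripts keep their values.

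**Algorithm 1: Scheduled PGD with parameter $\Gamma\ge1$**

1. Stage $0$: take $M_0=\lceil C_0\Gamma\rceil$ steps with $\eta=\frac12$.
2. Stage $k=1,2,\dots$: run $M_k=M_0k^{51}$ blocks of order $k$.

Stage $k\ge1$ ends after $T_k=\Theta(\Gamma k^{51}2^k)$ iterations, and $T_k\le2M_k2^k$.

Algorithm 1 will succeed when $\nu^\top x\ge e^{-\Gamma}$ initially. This condition plays the role of the eigenvector sign condition in [2, 5, 6]. Although $\nu$ is unknown, PGD steps can make $\nu^\top x$ positive.

**Lemma 1 (Steering).** *Let $x$ be a unit vector and $\chi(x)=\max\{|\nu^\top x|,\theta\}$.*

*(a) At least one $\alpha\in\{\frac12,4\}$ gives $\nu^\top f_\alpha(x)\ge\chi(x)^3/12$.*

*(b) If $\theta>0$ and $\|g(x)\|\le\theta/10$, then $\nu^\top f_{1/\gamma(x)}(f_4(x))\ge\theta/2$.*

*Proof.* (a) We have $f_\alpha(x)=\mathcal P(z)$ with $z=(1/\alpha-\gamma(x))x-g$, and $0<\|z\|\le\frac32$ by (2). By (4),

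$$\nu^\top z=(1/\alpha-\gamma_\star)\nu^\top x+\tfrac12\theta d^2.$$

One of the two choices makes the first term at least $|\nu^\top x|/4$. Since $\nu^\top x_\star\ge\theta$, either $\nu^\top x\ge\theta/2$ or $d\ge\theta/2$. Thus $\nu^\top z\ge\chi(x)^3/8$.

(b) Put $\gamma=\gamma(x)$, $s=\gamma-\frac14$ and $\rho=\sqrt{s^2+\|g\|^2}\ge\frac14$. Then $f_4(x)=-(sx+g)/\rho$. The second step normalizes

$$z=(\gamma I-A)f_4(x)+b=(1+s/\rho)\,b+(A-\tfrac14I)g/\rho .$$

The first expression gives $\|z\|\le1$. The second gives $\nu^\top z\ge\theta-5\|g\|\ge\theta/2$. □

**Example 2.** When $b\ne0$, the two steps in (b) send every stationary point exactly to $b/\|b\|$. In the normalized form of Example 1, they send both minima to $(1,7)/\sqrt{50}$, where $\nu^\top x>0$. So there is no need to know which minimum has been reached.

This observation gives a rule with no parameter to tune.

**Algorithm 2: Steered PGD.** For rounds $j=1,2,\dots$, with $k=\lceil j/2\rceil$:

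1. If $\|g(x)\|\le4^{-k}$, replace $x$ by $f_{1/\gamma(x)}(f_4(x))$. Otherwise replace $x$ by $f_\alpha(x)$, with $\alpha\in\{\frac12,4\}$ chosen by a fair coin.
2. Run stages $0,\dots,k$ of Algorithm 1 from $x$ with $\Gamma=5k$.

Algorithm 2 is a single PGD trajectory with step sizes in $(0,4]$.

## 4. CONVERGENCE ANALYSIS

The main estimate holds in every dimension and includes the hard case.

**Theorem 1.** *There are absolute constants $C_0$ and $C_*\ge4$ with the following property. Assume (2), and start Algorithm 1 at a unit vector $x^{(0)}$ with $\nu^\top x^{(0)}\ge e^{-\Gamma}$. For every $k\ge1$, the iterate $x$ at the end of stage $k$ satisfies*

$$q(x)-q(x_\star)\le4^{-k},\qquad\|g(x)\|\le4^{-k-1}.\tag{6}$$

*If also $2^k\ge C_*k\sqrt\kappa$, then*

$$\|x-x_\star\|^2\le\exp\Big(-\frac{T_k}{100\,k\sqrt\kappa}\Big).\tag{7}$$

The proof is in the appendix.

**Corollary 1.** *Assume (2). Let $x$ be a unit vector with $\chi(x)>0$, and let $\Gamma\ge\log(12/\chi(x)^3)$. Run Algorithm 1 from $f_{1/2}(x)$ and from $f_4(x)$. Then at least one run satisfies the conclusions of Theorem 1.*

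*In particular, let $\epsilon,p\in(0,\frac12]$, draw $x$ uniformly, and take $\Gamma=\log(12n^{3/2}/p^3)$. For every instance, with probability at least $1-p$, the better run is $\epsilon$-optimal after*

$$O\big(\epsilon^{-1/2}\log(n/p)\log^{51}(1/\epsilon)\big)$$

*iterations.*

*Proof.* The first claim follows from Lemma 1(a). For the second, use the standard bound $\Pr(|\nu^\top x|<p/\sqrt n)\le p$ and take $k=\lceil\log_4(1/\epsilon)\rceil$. □

**Global convergence along one trajectory.** In the easy case, no assumption on the initial point is needed.

**Theorem 2.** *Assume (2) and $\bar\kappa<\infty$, and start Algorithm 2 at any unit vector. There is a random time $T_*$ with*

$$\mathbb E\,T_*=O\big(\sqrt{\bar\kappa}\,\log^{53}(2\bar\kappa)\big)$$

*such that, whenever a round ends at an iteration $T\ge T_*$,*

$$\|x^{(T)}-x_\star\|\le\exp\Big(-\frac{c\,T}{\sqrt\kappa\,\log T}\Big).\tag{8}$$

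*Proof.* Let $k_0$ be the least positive integer such that $2^k\ge C_*k\sqrt{\bar\kappa}$ for all $k\ge k_0$. Then $2^{k_0}=O(\sqrt{\bar\kappa}\log(2\bar\kappa))$. Since $\theta\ge1/\bar\kappa$, every $k\ge k_0$ satisfies $4^{-k}\le\theta/10$, and hence $\theta^3/12\ge e^{-5k}$.

Call a round $j\ge2k_0$ *successful* if $\nu^\top x\ge e^{-5k}$ after its line 1. By Lemma 1, such a round is successful with probability at least $\frac12$, whatever the past. It is certainly successful if the gradient test passes. By (6), a successful round makes the next test pass. So all rounds after the first successful round $j_1$ are successful, and $\Pr(j_1\ge2k_0+i)\le2^{-i}$.

Both the length of round $j$ and its ending time are $\Theta(j^{52}2^{j/2})$. Let $T_*$ be the end of round $j_1$. Then

$$\mathbb E\,T_*\le C\sum_{i\ge0}2^{-i}(2k_0+i)^{52}2^{k_0+i/2}=O(k_0^{52}2^{k_0}).$$

Finally, (8) follows from (7), because $T=O(T_k)$ and $k=O(\log T)$. □

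**Remark 1.** Algorithm 2 moves away from its current point at the start of every round. Theorem 2 therefore concerns the ends of rounds, and does not assert convergence of the whole sequence.

## 5. LOWER BOUNDS

The exponent in Corollary 1 cannot be improved, and it cannot be attained if the step sizes use no feedback at all. Part (a) below is the classical tridiagonal construction. Sharper bounds of this kind are in [2].

**Proposition 1.** *Let $T\ge1$.*

*(a) Some instance satisfying (2) has a start with $\chi\ge(2T+3)^{-2}$ for which the following holds. Every method with unit iterates $x^{(t)}\in\mathrm{span}\{x^{(s)},Ax^{(s)}-b:s<t\}$ has $\Delta(x^{(T)})\ge c/T^2$.*

*(b) For any step sizes $\alpha_1,\dots,\alpha_T$ fixed in advance, some instance satisfying (2) has a start with $\chi=1/\sqrt2$ from which PGD has $\Delta(x^{(T)})\ge1/(148T)$.*

*Proof.* (a) Take $n=2T+3$, $b=0$ and $A=I-B/4$, where $B$ is the adjacency matrix of a path. Start at the first coordinate vector, so that $\chi=\sqrt{2/(n+1)}\sin\frac\pi{n+1}\ge n^{-2}$. The iterate $x^{(T)}$ is supported on the first $T+1$ coordinates. Hence $\Delta\ge\frac14\big(\cos\frac\pi{2T+4}-\cos\frac\pi{T+2}\big)$.

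(b) Let $p(\lambda)=\prod_t(1-\alpha_t\lambda)$, and let $\lambda'$ maximize $|p|$ on $[1,\frac32]$. Chebyshev's extremal inequality gives $|p(\frac12)|\le6^T|p(\lambda')|$. Divide $[\frac12,\lambda']$ into $T$ equal intervals, and let $[u,v]$ be the rightmost one with $|p(u)|\le6|p(v)|$. It exists, and $p(v)\neq0$. Take $A=\mathrm{diag}(u,v)$, $b=0$ and $x^{(0)}=(1,1)/\sqrt2$. Then $x^{(T)}$ is proportional to $(p(u),p(v))$, so $\Delta\ge(v-u)/74\ge1/(148T)$. □

## 6. CONCLUSION AND FUTURE WORKS

After a shift and a scaling, step size selection lets PGD solve (1) globally at the Krylov rate, up to logarithmic factors. In general this takes two runs from a random point. In the easy case, one randomized run from any point is enough. Three questions remain: (i) how far the logarithmic factors, which we did not optimize, can be reduced; (ii) whether a deterministic rule can match the burn-in of Theorem 2; and (iii) how these schedules behave in finite precision.

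## 7. APPENDIX

We prove Theorem 1. In Sections 7.1, 7.2 and 7.4, the order $k\ge1$ is fixed, $N=2^k$ and $h=4^k$.

### 7.1. The block polynomials

Set $\omega_t=4^i$ when $t$ is $2^i$ times an odd number. By induction, $\varphi_t\sqrt{\omega_t}\in[\frac\pi4,\frac\pi2]$, so $\omega_t/3\le\bar\eta_t\le2\omega_t$. For $t<N$ we get $1\le\bar\eta_t\le h/2$ and $\bar\eta_t/4\le\eta_t\le\bar\eta_t$. Since $\sum_{t<N}\omega_t\le h/2$,

$$h/48\le\eta_{N/2}\le\textstyle\sum_{t<N}\eta_t\le h.\tag{9}$$

For an integer interval $J\subseteq[1,N)$, put $\Pi_J(\lambda)=\prod_{t\in J}(1-\eta_t\lambda)$ and $\omega_J=\max_{t\in J}\omega_t$, with $\omega_\emptyset=0$. Write $\Pi=\Pi_{[1,N)}$.

**Lemma 2.** *Let $\lambda\in[0,1]$ and $\sigma=\lambda^{(k+1)/k}$. Then $\lambda\le4\max\{\sigma,1/h\}$, and*

$$|\Pi_J(\lambda)|\le C(1+\sigma\omega_J)\,e^{-(|J|+1)\sqrt\sigma/(8k)},\tag{10}$$

$$|\Pi(\lambda)|\le\min\big\{(1+h\lambda/48)^{-1},\ Ce^{-N\sqrt\lambda/(16k)}\big\}.\tag{11}$$

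*Proof.* The first claim follows from $h^{1/(k+1)}\le4$. We may assume $\sigma>0$. Let $F_J(\sigma)=\prod_{t\in J}(1-\bar\eta_t\sigma)$ and $Q(\sigma)=4\sigma(1-\sigma)$. The double-angle formula gives the classical splitting identity, also used in [15]:

$$(1-\bar\eta_{2t}\sigma)(1-\bar\eta_{2t+1}\sigma)=1-\bar\eta_tQ(\sigma).\tag{12}$$

*Undamped products.* Related bounds appear in [10, 11]. We claim that

$$|F_{[a,u)}|\le\max_{a\le t\le u}(\varphi_u/\varphi_t)^2\quad\text{on }[0,1].$$

Use induction on $u-a$, the empty product being trivial.

* If $a$ is odd, the first factor has modulus at most one and can be dropped.
* If $a$ is even and $u$ is odd, the last factor has modulus at most $\cot^2\varphi_{u-1}=\sin^2\varphi_u/\sin^2\varphi_{u-1}\le(\varphi_u/\varphi_{u-1})^2$. Apply the hypothesis to $[a,u-1)$.
* If both are even, apply (12) and the hypothesis for $[a/2,u/2)$.

This proves the claim, and hence $|F_J|\le1+4\omega_J$.

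Next let $J'=\{t:2t\in J\}$, so that $\omega_{J'}\le\omega_J/4$. The pairs $\{2t,2t+1\}$ with $t\in J'$ cover $J$, except that they may omit one odd index on the left and add one on the right. For $s\le\frac14$, odd factors lie in $[1-2s,1]$, so

$$|F_J(s)|\le|F_{J'}(Q(s))|/(1-2s).$$

Apply this $j$ times, where $j$ is maximal with $4^j\sigma\le1$. Since $Q(s)\le4s$ and $\prod_{i\ge1}(1-2\cdot4^{-i})\ge\frac13$,

$$|F_J(\sigma)|\le3(1+4^{1-j}\omega_J)\le3(1+16\sigma\omega_J).$$

*Damping.* With $r=\bar\eta_t\sigma$ we have $\eta_t\lambda=r^{k/(k+1)}$. Always $|1-r^{k/(k+1)}|\le|1-r|$. When $r\ge1$, concavity improves this by the factor $k/(k+1)\le e^{-1/(2k)}$. We have $r\ge1$ whenever $t$ is a multiple of the least power of two that is at least $\sqrt{3/\sigma}$. At least $|J|\sqrt\sigma/4-1$ indices of $J$ are such multiples. Therefore

$$|\Pi_J(\lambda)|\le|F_J(\sigma)|\min\{1,\,Ce^{-(|J|+1)\sqrt\sigma/(8k)}\},\tag{13}$$

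which proves (10).

*The full block.* Let $Q^j$ be the $j$-th iterate of $Q$. By (12),

$$F_{[1,N)}(\sigma)=\prod_{0\le j<k}(1-Q^j(\sigma))=\frac{Q^k(\sigma)}{h\sigma}\in\Big[0,\min\Big\{1,\frac1{h\sigma}\Big\}\Big].$$

The second bound in (11) now follows from (13) and $\lambda\le4\max\{\sigma,1/h\}$. For the first bound, if $\sigma\le2/h$, all factors of $\Pi$ lie in $[0,1]$, and the middle one is at most $1-h\lambda/48$. If $\sigma>2/h$, then $h\sigma\ge1+h\lambda/8$, and (13) applies. □

### 7.2. Tolerance to relative errors

**Lemma 3.** *There are weights $W_1,\dots,W_N\ge1$ with $W_N\le2$ and $\sum_{t<N}\eta_tW_t\le4h$ such that, for all symmetric $0\preceq K\preceq I$ and $1\le u\le N$,*

$$\|\Pi_{[1,u)}(K)\|\le C_1k^3W_u,\qquad\sum_{t<u}\eta_tW_t\|K\,\Pi_{(t,u)}(K)\|\le Ck^6W_u,$$

*where $C_1\ge1$ is absolute.*

*Proof.* Define $(\mathcal Tw)_u=\sum_{1\le t<u}\omega_tw_t/(u-t)^2$. Define $W$ recursively by $W=1+\mathcal TW/(16k)$, so that $\mathcal TW\le16kW$.

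*Operator bounds.* We use (10) and $\sup_\sigma\sigma^ie^{-l\sqrt\sigma/(8k)}=O((k/l)^{2i})$ for $i=1,2$. For $J=[1,u)$ this gives $\|\Pi_J(K)\|\le C(1+k^2\omega_J/u^2)$. As $\omega_J/u^2\le(\mathcal TW)_u$, the first bound follows.

For $J=(t,u)$ and $l=u-t\le N$, we have $\lambda\le4(\sigma+l^{-2})$. Thus

$$\|K\Pi_J(K)\|\le C\Big(\frac{k^2}{l^2}+\frac{k^4\omega_J}{l^4}\Big),\qquad\frac{\omega_J}{l^4}\le\sum_{t<s<u}\frac{\omega_s}{(u-s)^2(s-t)^2}.$$

The sum in the lemma is therefore at most $C(k^2\mathcal TW+k^4\mathcal T^2W)_u\le Ck^6W_u$.

*Size of the weights.* Let $\Lambda(i)=i^{-2}$ for $i\ge1$, and $\Lambda(i)=0$ otherwise. Then $\sum_i\Lambda(i)\le2$ and

$$(\Lambda*\Lambda)(i)=i^{-2}\sum_{0<l<i}\Big(\frac1l+\frac1{i-l}\Big)^2\le8\Lambda(i).$$

Suppose a finite nonnegative sequence satisfies $w\le a+\beta\mathcal Tw$ with $0<\beta<\frac18$. Let $E_t=\omega_tw_t$ for even $t$, and $E_t=0$ for odd $t$. Since $\omega_t=1$ for odd $t$, we have $w\le a+\beta\Lambda*E+\beta\Lambda*w$. Iterating gives

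$$w\le a'+\beta'\Lambda*E,\qquad(a',\beta')=\frac{(a,\beta)}{1-8\beta}.\tag{14}$$

The subsequence $w'_u=w_{2u}$ has $(\mathcal Tw')_u=(\Lambda*E)_{2u}$. So it satisfies $w'\le a'+\beta'\mathcal Tw'$.

Start from $w=W$. After $j\le k$ such reductions, the parameters are $\beta_j=1/(16k-8j)\le1/(8k)$ and $a_j=16k\beta_j\le2$. Taking $j=k$ gives $W_N\le2$.

Let $S_j=\sum_{u<N/2^j}\omega_uW_{2^ju}$, so that $S_k=0$. For $j<k$, the even $u$ contribute $4S_{j+1}$. By (14), the odd $u$ contribute at most $N2^{-j}+S_{j+1}/k$. Hence

$$S_0\le N\sum_{j<k}(4+1/k)^j2^{-j}\le2h.$$

Since $\eta_t\le2\omega_t$, the proof is complete. □

### 7.3. A length scale for the sphere

For $h\ge1$ and a unit vector $x$, define

$$G=(I+hH)^{-1},\quad m=\|G^{1/2}x\|,\quad m_\star=\|G^{1/2}x_\star\|,$$

$$V=\Delta+\frac h{96}\|g\|^2,\qquad s=\frac{h\|g\|}{m_\star}.$$

Multiply $He=g+\mu x$ by $x^\top G$. Using $G\preceq I$ and $hGHG\preceq G$, we obtain

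$$|\mu|\,m\le\|g\|+\sqrt{2\Delta/h}.\tag{15}$$

Write $\mu^\pm=\max\{\pm\mu,0\}$.

**Lemma 4.** *Suppose $V\le\delta^2m_\star^2/h$, where $\delta>0$ is below a small absolute constant. Then $s\le10\delta$, $h|\mu|\le C\delta$, $m_\star/2\le m\le2m_\star$, and*

$$h\mu^+\ge c\,h\Delta/m_\star^2-Cs,\qquad h\mu^-\le Cs^{2/3}.\tag{16}$$

*For $h=1$, (16) holds at every unit vector.*

*Proof.* The bound on $s$ is immediate. If $m\ge m_\star/2$, then (15) gives $h|\mu|\le C\delta$. Otherwise $d\ge m_\star-m\ge m_\star/2$, and (3) gives $|\mu|\le4\Delta/d^2+2\|g\|/d\le C\delta/h$.

By (3), $e=Ge+hG(g+\mu x)$. Multiply by $(x+x_\star)^\top$, which annihilates $e$, and divide by $m+m_\star$. This gives

$$|m-m_\star|\le h\|g\|+h|\mu|m\le C\delta(m+m_\star),$$

so $m_\star/2\le m\le2m_\star$. Taking norms in the same identity gives $d\le Cm_\star$.

By (3), $\frac12\mu^+d^2\ge2\Delta-\|g\|d$. With $d\le Cm_\star$, this is the first part of (16). If $\mu<0$, then

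$$2\Delta\le\|g\|d-\tfrac12|\mu|d^2\le\|g\|^2/(2|\mu|).$$

Inserting this in (15) and using $h|\mu|\le1$ gives $(h|\mu|)^{3/2}\le2h\|g\|/m\le4s$.

The last paragraph used only $d\le Cm_\star$, $m\ge m_\star/2$ and $h|\mu|\le1$. These always hold when $h=1$. □

### 7.4. One block on the sphere

Let $x_1,\dots,x_N$ be the iterates of a block of order $k$, with corresponding $g_t,\mu_t,\Delta_t$. Put $P=I-x_1x_1^\top$ and $K=PHP$, and evaluate $m$ at $x_1$.

**Lemma 5.** *There is an absolute $c_0>0$ such that, if $\delta:=h\|g_1\|/m+h|\mu_1|\le c_0k^{-12}$, then*

$$\|g_N-\Pi(K)g_1\|\le Ck^{12}\delta\|g_1\|,\tag{17}$$

$$V(x_N)\le V(x_1)-\tfrac h{96}\|g_N\|^2.\tag{18}$$

*If also $\nu^\top x_1>0$, then $\nu^\top x_N>0$ and*

$$\log\frac{\nu^\top x_N}{\nu^\top x_1}\ge\frac{h\mu_1^+}{96}-2h\mu_1^--Ck^3\frac{h\|g_1\|}m.\tag{19}$$

*Proof.* Set $a=2C_1k^3\|g_1\|$, $\ell=4ha$ and $\beta=\ell/m+h|\mu_1|=O(k^3\delta)$. Note that $\ell\le\beta$. We show by induction that $\|g_u\|\le aW_u$ for all $u\le N$.

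Suppose this holds for all indices below $u$. By Lemma 3, $\sum_{t<u}\eta_t\|g_t\|\le\ell$. For $t\le u$ it follows that $\|x_t-x_1\|\le\ell$, and

$$\zeta_t:=1-x_1^\top x_t=\tfrac12\|x_t-x_1\|^2\le\tfrac12\ell^2 .$$

Let $y=Gx_1/m^2$. It satisfies $x_1^\top y=1$, $\|y\|\le1/m$ and $hHy=x_1/m^2-y$. By (3),

$$H(x_t-x_1)=g_t+\mu_tx_t-g_1-\mu_1x_1.\tag{20}$$

*The multiplier.* Multiplying (20) by $y^\top$ gives

$$(\mu_t-\mu_1)\,y^\top x_t=y^\top(g_1-g_t)-\frac{\zeta_t}{hm^2}-\Big(\mu_1+\frac1h\Big)y^\top(x_t-x_1).$$

Since $y^\top x_t\ge1-\beta\ge\frac12$,

$$|\mu_t-\mu_1|\le C(\|g_t\|+a)/m\qquad(t\le u).\tag{21}$$

*Linearization.* Project the displacement onto $x_1^\perp$ along $y$, by setting

$$p_t=x_t-x_1+\zeta_ty,\qquad v_t=g_1+Kp_t .$$

By (20), $v_t=Pg_t+\mu_tPx_t-\zeta_tPy/h$. We have $\|Pg_t-g_t\|\le\ell\|g_t\|$ and $\|Px_t\|\le\ell$. Together with (21), this gives

$$\|v_t-g_t\|\le C\beta(\|g_t\|+a)\qquad(t\le u).\tag{22}$$

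For $t<u$, both $\|x_{t+1}-x_t+\eta_tg_t\|=\rho_t-1$ and $|\zeta_{t+1}-\zeta_t|$ are at most $\ell\eta_t\|g_t\|$. Hence

$$p_{t+1}=p_t-\eta_t(v_t-\xi_t)\quad\text{with}\quad\|\xi_t\|\le C\beta aW_t.\tag{23}$$

Thus $v_{t+1}=(I-\eta_tK)v_t+\eta_tK\xi_t$ and $v_1=g_1$. Lemma 3 yields

$$\|v_u-\Pi_{[1,u)}(K)g_1\|\le Ck^6\beta aW_u,\tag{24}$$

and so $\|v_u\|\le(\frac12+Ck^6\beta)aW_u$. As $k^6\beta=O(c_0)$, (22) gives $\|g_u\|\le aW_u$ for small $c_0$. This closes the induction. Taking $u=N$ in (22) and (24) proves (17).

*Descent.* Let $\psi(\lambda)=\sum_{t<N}\eta_t\Pi_{[1,t)}(\lambda)=(1-\Pi(\lambda))/\lambda$. Then $|\psi|\le h$ on $[0,1]$, by (9) when $\lambda\le2/h$ and by (11) otherwise. Sum (23), and use (24) and $\|\zeta_Ny\|\le2\beta ha$. We get

$$\|x_N-x_1+\psi(K)g_1\|\le Ck^{12}\delta\,h\|g_1\|.$$

By (3), we have the exact identity

$$\Delta_N-\Delta_1=\tfrac12(x_N-x_1)^\top(g_1+g_N)+\tfrac12(\mu_N-\mu_1)\zeta_N .$$

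Its last term is $O(\beta ha^2)$ by (21). With (17), it follows that

$$\Delta_N-\Delta_1=-\tfrac12g_1^\top\psi(K)(I+\Pi(K))g_1+O(k^{12}\delta\,h\|g_1\|^2).$$

By (11), $\psi(1+\Pi)=(1-\Pi^2)/\lambda\ge h\Pi^2/24$. Using (17) again, for small $c_0$,

$$\Delta_N-\Delta_1\le-\tfrac h{48}\|g_N\|^2+\tfrac h{96}\|g_1\|^2.$$

This is (18).

*Growth of $\nu^\top x$.* By (21), $\sum_{t<N}\eta_t|\mu_t-\mu_1|\le Cha/m$. In particular $|\eta_t\mu_t|\le\frac12$, so (5) preserves the positivity of $\nu^\top x_t$. On $[-\frac12,\frac12]$, the function $\log(1+z)$ is at least the $2$-Lipschitz function $z^+/2-2z^-$. Also $\sum_{t<N}\log\rho_t\le\ell$. Taking logarithms in (5), summing, and using (9) proves (19). □

### 7.5. Proof of Theorem 1

Let $V_k$ and $m_k$ denote $V$ and $m_\star$ for $h=4^k$. For $k\ge1$, set

$$\delta_k=c_1k^{-12},\qquad r_k=\delta_k^2m_k^2/4^k .$$

We choose the absolute constant $c_1\le\frac1{40}$ small, and afterwards choose $C_0$ large. Lemmas 4 and 5 then apply to every block of order $k$ that starts with $V_k\le r_k$. Since $m_{k+1}\ge m_k/2$, we have $r_{k+1}\ge2^{-28}r_k$. Also $V_{k+1}\le4V_k$. Thus

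$$V_k\le2^{-30}r_k\ \Longrightarrow\ V_{k+1}\le r_{k+1}.\tag{25}$$

We show that each stage $k\ge1$ starts with $V_k\le r_k$. The argument tracks $\Phi=\log\nu^\top x$, which starts at no less than $-\Gamma$ and can never be positive.

*Stage 0.* For a step $D=x^+-x$ with $\eta=\frac12$, we have $\rho\le\frac43$ and $\|A-\gamma(x)I\|\le1$. Hence

$$\Delta(x^+)-\Delta(x)=g^\top D+\tfrac12D^\top(A-\gamma(x)I)D\le-\tfrac14\|g\|^2 .$$

So $\Delta$ is nonincreasing and $\sum\|g\|^2\le4$. By (5) and (16) with $h=1$, each step keeps $\nu^\top x$ positive and changes $\Phi$ by at least $c\Delta-C\|g\|^{2/3}$. By Hölder's inequality, the negative terms total at most $CM_0^{2/3}$.

Note that $r_1\ge c_1^2/20$. If $\Delta>r_1/2$ at the end of the stage, then $\Phi\ge-\Gamma+cM_0-CM_0^{2/3}>0$ for large $C_0$, which is impossible. Since $\|g\|^2\le\|He\|^2\le2\Delta$, the stage ends with $V_1\le2\Delta\le r_1$.

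*Stage $k$.* Suppose each stage $j=1,\dots,k$ starts with $V_j\le r_j$. By (18), $V_k$ is nonincreasing from block to block in stage $k$. Summing over the starting points of its blocks,

$$\sum\tfrac h{96}\|g\|^2\le2r_k,\qquad\text{that is,}\qquad\sum s^2\le192\,\delta_k^2.\tag{26}$$

Since $s\le10\delta_k$, we have $k^3s=O(s^{2/3})$. By (16) and (19), each block therefore changes $\Phi$ by at least

$$c\,h\Delta/m_k^2-Cs^{2/3}.$$

By (26) and Hölder's inequality, the negative terms in stage $k$ total at most $C(M_k\delta_k)^{2/3}\le CM_0^{2/3}k^{26}$. Over stages $0,\dots,k$, they total at most $CM_0^{2/3}k^{27}$.

Suppose $V_k>2^{-30}r_k$ at the end of stage $k$, and hence at the start of each of its blocks. By (26),

$$\sum h\Delta/m_k^2\ge(2^{-30}M_k-2)\,\delta_k^2\ge cM_0k^{27}.$$

Then $\Phi\ge-\Gamma+(cM_0-CM_0^{2/3})k^{27}$. This is positive for an absolute choice of $C_0$, a contradiction. By (25), the induction continues.

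Consequently $V_k\le r_k$ and $\nu^\top x>0$ at both ends of every block of stage $k$. This gives $\Delta\le4^{-k}$ and $\|g\|\le10\delta_k4^{-k}\le4^{-k-1}$, which is (6).

*Quadratic growth.* Now assume $2^k\ge C_*k\sqrt\kappa$, so that $h\ge\kappa$. Put $a_\star=\nu^\top x_\star\ge0$ and $y=Gx_\star/m_k^2$. The vector $w=\nu-a_\star y$ is orthogonal to $x_\star$, so

$$\|w\|^2/\kappa\le w^\top Hw=a_\star w^\top y/h .$$

Since $\|y\|\le1/m_k$, we get $\|w\|\le a_\star/m_k$. Thus $1=\|\nu\|\le2a_\star/m_k$, that is, $a_\star\ge m_k/2$.

For any vector $w$, let $w^\circ=w-(x_\star^\top w/a_\star)\nu$. It is orthogonal to $x_\star$, and hence to $H\nu$. Therefore

$$w^\top Hw\ge(w^\circ)^\top Hw^\circ\ge\|w^\circ\|^2/\kappa.\tag{27}$$

Let $x$ be an endpoint of a block of stage $k$. Then $e^\circ=e+z\nu$ with $z=d^2/(2a_\star)$. By (27),

$$p:=\|e^\circ\|\le\sqrt{2\kappa\Delta}\le\sqrt2\,\delta_km_k\le a_\star/10 .$$

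From $0<\nu^\top x=a_\star+\nu^\top e^\circ-z$ we get $z\le1.1a_\star$. Hence

$$d^2\le p^2+z(2p+z)\le p^2+0.65\,d^2.$$

It follows that $d^2\le3p^2\le6\kappa\Delta$ and $d\le a_\star/5$.

This has two consequences. First, $w\perp x$ implies $|x_\star^\top w|\le d\|w\|$, so $\|w^\circ\|\ge\frac45\|w\|$. By (27), the compression of $H$ to $x^\perp$ has all its eigenvalues at least $1/(2\kappa)$. Second, (3) and $\kappa|\mu|\le h|\mu|\le\frac13$ give $2\Delta\le\|g\|\sqrt{6\kappa\Delta}+\Delta$. Hence

$$\Delta\le6\kappa\|g\|^2,\qquad d\le6\kappa\|g\|\le6s.\tag{28}$$

*Linear rate.* By (15) and (28), the quantity $\delta$ of Lemma 5 is $O(s)$. Let $R=2^k/(50k\sqrt\kappa)$. By (11), $\Pi(K)$ has norm at most $Ce^{-2R}\le\frac12e^{-R}$ on $x^\perp$, provided $C_*$ is large. By (17), one block maps $s$ to

$$s'\le\big(\tfrac12e^{-R}+C_2k^{12}s\big)s,$$

where $C_2\ge3$ is absolute and independent of $c_1$.

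Put $u=2C_2k^{12}s$. Then $u'\le u\max\{e^{-R},u\}$, and initially $u\le20C_2c_1\le1/e$ for small $c_1$. While $u>e^{-R}$, each block replaces $u$ by at most $u^2$. Since $R\le2^k$, we have $u\le e^{-R}$ after $k$ blocks. Every later block multiplies $u$ by at most $e^{-R}$.

As $M_k\ge2k$, (28) shows that the stage ends with $d\le u\le e^{-RM_k/2}$. Finally, $T_k\le2M_k2^k$ gives $RM_k\ge T_k/(100k\sqrt\kappa)$. This proves (7). □

## 8. REFERENCES

[1] T. Vu, R. Raich, and X. Fu, "On convergence of projected gradient descent for minimizing a large-scale quadratic over the unit sphere," in *IEEE MLSP*, 2019.

[2] Y. Carmon and J. C. Duchi, "First-order methods for nonconvex quadratic minimization," *SIAM Review*, vol. 62, 2020.

[3] E. Hazan and T. Koren, "A linear-time algorithm for trust region problems," *Mathematical Programming*, vol. 158, 2016.

[4] N. Ho-Nguyen and F. Kılınç-Karzan, "A second-order cone based approach for solving the trust-region subproblem and its variants," *SIAM Journal on Optimization*, vol. 27, 2017.

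[5] A. Beck and Y. Vaisbourd, "Globally solving the trust region subproblem using simple first-order methods," *SIAM Journal on Optimization*, vol. 28, 2018.

[6] U. Mor, B. Shustin, and H. Avron, "Solving trust region subproblems using Riemannian optimization," arXiv:2010.07547, 2020.

[7] M. Song, Y. Xia, and J. Zheng, "On globally solving nonconvex trust region subproblem via projected gradient method," arXiv:2207.05597, 2022.

[8] R. Jiang and X. Li, "Hölderian error bounds and Kurdyka-Łojasiewicz inequality for the trust region subproblem," arXiv:1911.11955, 2019.

[9] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *Journal of Mathematics and Physics*, vol. 32, 1953.

[10] V. I. Lebedev and S. A. Finogenov, "Ordering of the iterative parameters in the cyclical Chebyshev iterative method," *USSR Computational Mathematics and Mathematical Physics*, vol. 11, 1971.

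[11] N. Agarwal, S. Goel, and C. Zhang, "Acceleration via fractal learning rate schedules," arXiv:2103.01338, 2021.

[12] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization," *Mathematical Programming*, 2025.

[13] J. Bok and J. M. Altschuler, "Accelerating proximal gradient descent via silver stepsizes," in *COLT*, 2025.

[14] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[15] C. He and X. Jiang, "Gradient descent achieves $\mathcal O(\varepsilon^{-7/4})$ convergence," arXiv:2611.31917, 2026.

[16] Y. Liu, Z. Zeng, and J. Zhang, "Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization," arXiv:2611.33931, 2026.
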